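\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\newcommand{\rate}{{\rm cr}}
\newcommand{\optim}{{\rm OPT}}
\newcommand{\algor}{{\rm ALG}}
\newcommand{\roe}{{\rm RoE}}
\newcommand{\lru}{{\rm LRU}}
\newcommand{\plfu}{{\rm PLFU}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Two-Sided Formulas for Online Paging with Independent Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mari, Mukherjee, Ren and Sankowski bounded from above the ratio-of-expectations of LRU and Perfect LFU (PLFU) against the offline optimum, for a cache of size $k$ and independent requests from a distribution on $m$ pages. For a power-law with exponent $\alpha$ and $m\ge 2k$, their bounds depend only on $\alpha$, but they are at least $16$ and grow exponentially with $\alpha$.

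Our first contribution is a pair of formulas that bound these ratios from both sides, for every distribution. The two sides differ by a factor of $\min\{2,1+O(d^{-1/2})\}$. Here $d$ is the expected number of the $k$ most popular pages that go unrequested during the characteristic time of the cache.

Our second contribution concerns power-laws. For all $\alpha>0$ and $m>k$, both ratios are $\Theta\big(\log(2+\frac{k}{(1+\alpha)(m-k)})\big)$ with absolute constants. For fixed $\alpha>1$, as $k\to\infty$ and $m/k\to\infty$, the ratio of LRU tends to $(\frac{\alpha}{\alpha-1})^{\alpha-1}<e$ and that of PLFU tends to $2\,\Gamma(2-\frac1\alpha)^{-\alpha}$. For multi-core power-laws with $m\ge2k$, both ratios are $O(\log(2+\alpha))$ for any number of cores.
\end{abstract}

\section{Introduction}

Page popularity in web and storage workloads is strongly skewed, and eviction rules based on recency or frequency do well on such workloads. Worst-case analysis does not explain this: it assigns LRU the ratio $k$~\cite{ST} and every randomized algorithm a ratio $\Omega(\log k)$~\cite{Fiat}.

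Mari, Mukherjee, Ren and Sankowski~\cite{MMRS} therefore studied requests drawn independently with probabilities $p_1\ge\dots\ge p_m$. Writing $p[x:y]=\sum_{i=x}^y p_i$, their main theorem bounds the ratio-of-expectations of LRU by
\begin{equation}\label{eq:old}
16\Big/\min\Big\{\frac{p[\frac{3k}8:\frac k2]+p[\frac{3k}2:m]}{p[\frac{3k}8:m]},\ \frac{p[\frac{11k}8:m]}{p[\frac k2:m]}\Big\},
\end{equation}
and that of PLFU by twice as much. When $p_i\propto i^{-\alpha}$ and $m\ge2k$, this is bounded by a function of $\alpha$. However, \eqref{eq:old} is never below $16$, grows exponentially with $\alpha$, and gives nothing when $m<11k/8$. This leads to the question: \emph{what are the two ratios actually equal to?} We give the following answers.
\begin{itemize}
\item[-] For every distribution, we determine both ratios within a factor of $2$. The factor improves to $1+O(d^{-1/2})$, for an explicit parameter $d$ (Theorem~\ref{thm:main}).
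\item[-] We derive elementary formulas for both ratios, with additive error $O(\log(2k)/\sqrt d)$ when $d\ge1$ (Theorem~\ref{thm:exact}), and elementary upper and lower bounds for every $d$ (Theorem~\ref{thm:order}).
\item[-] For power-laws, we find the order of both ratios for all $\alpha$, $k$ and $m$. In particular, one constant serves all $\alpha$ when $m\ge2k$. We also find the limits for fixed $\alpha$ as $k,m/k\to\infty$ (Theorem~\ref{thm:power}). For $\alpha=1.2$ they are about $1.43$ for LRU and $2.19$ for PLFU.
\item[-] For the multi-core power-laws of~\cite{MMRS}, we reduce the dependence on $\alpha$ from exponential to logarithmic. For LRU our bound is tight in the worst case over the number of cores (Theorem~\ref{thm:multi}).
\end{itemize}

\paragraph{The paging problem.}
A cache holds at most $k\ge1$ out of $m>k$ pages and is initially empty. Each requested page must be in the cache when it is served, and each load costs $1$. The optimal offline algorithm $\optim$ is Belady's rule~\cite{Belady}. Loading a page before it is requested is allowed, and does not lower the optimal cost.

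\paragraph{Stochastic input model.}
Requests are independent, and page $i$ is drawn with probability $p_i$, where $p_1\ge\dots\ge p_m>0$. For a random sequence $\sigma_n$ of length $n$, the \emph{cost rate} and the \emph{ratio-of-expectations} are
\[
\rate(\algor)=\limsup_{n\to\infty}\frac{\E[\algor(\sigma_n)]}{n},\qquad
\roe(\algor)=\limsup_{n\to\infty}\frac{\E[\algor(\sigma_n)]}{\E[\optim(\sigma_n)]}.
\]
For $\optim$ the first limit exists by subadditivity, so $\roe(\algor)=\rate(\algor)/\rate(\optim)$. As in~\cite{MMRS}, pages $1,\dots,k$ are called \emph{big} and the others \emph{small}. We put $Q=p[k+1:m]$.

\paragraph{Least-Frequently-Used and Least-Recently-Used.}
We use the idealized PLFU of~\cite{MMRS}. It holds the big pages, and serves a small page by loading it and then restoring the evicted page. Hence $\rate(\plfu)=2Q$. LRU holds the $k$ most recently requested distinct pages. Any $k$ pages leave out a mass of at least $Q$, so
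\begin{equation}\label{eq:compare}
\rate(\lru)\ge Q\qquad\text{and}\qquad\roe(\plfu)\le2\,\roe(\lru).
\end{equation}

\paragraph{Related works.}
The online side of the ratio is classical. Aho, Denning and Ullman~\cite{ADU} identified the best online algorithm, and exact expressions for $\rate(\lru)$ appear in~\cite{FGT,FH}. The approximation of $\rate(\lru)$ through a characteristic time is due to Fagin~\cite{Fagin} and Che, Tung and Wang~\cite{Che}; see also~\cite{FRR}. Jelenkovi\'c~\cite{Jel} showed that for infinite power-laws with $\alpha>1$, $\rate(\lru)/Q\to(1-\frac1\alpha)\Gamma(1-\frac1\alpha)^\alpha$. These results do not compare with the offline optimum.

Two recent papers do. Kumar, Levin, Naor and Panigrahi~\cite{KLNP} proved ratios $O(\mathcal H)$ for PLFU and LFU and $O(\mathcal H^3)$ for LRU, where $\mathcal H$ is the largest entropy of the distribution conditioned on at most $k$ pages. They point out that $\mathcal H$ gives no matching lower bound. For a power-law with fixed exponent, $\mathcal H=\Theta(\log k)$.

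The closest work is by Chawla and Christou~\cite{CC}, on weighted caching with independent requests and predictions. They bound $\rate(\optim)$ from below by relaxations in which the capacity holds only on average, and they give a $15.75$-competitive policy that uses perfect predictions. A constant-factor description of $\rate(\optim)$ is thus implicit in their work, even with weights. Our quantity $\Psi$ below is the unit-weight value of their basic relaxation. For unit weights, we lower the factor to $2$ and prove that $\Psi$ is exact up to $1+O(d^{-1/2})$ when $d\ge1$.

The factor $2$ comes from the clean-page argument of Fiat et al.~\cite{Fiat} and Young~\cite{Young}, also used in~\cite{MMRS}; we only change the phases so that they are independent. The finer bound starts from the variable-size policy VMIN of Prieve and Fabry~\cite{PF}.

\paragraph{Organization.}
Section~\ref{sec:theory} treats arbitrary distributions. Sections~\ref{sec:power} and~\ref{sec:multi} treat power-laws and multi-core power-laws. Section~\ref{sec:conclusion} shows that the error term for LRU is needed. Two probability estimates are proved in the appendix.

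\section{Theoretical results}\label{sec:theory}

Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript says otherwise. Let $D(t)$ be a sum of independent Bernoulli variables with means $1-e^{-p_it}$, $1\le i\le m$, and let $D_i(t)$ be the same sum without its $i$th term. Put
\[
\mu(t)=\E[D(t)]=\sum_{i=1}^m(1-e^{-p_it}).
\]
We define the \emph{characteristic time} $\tau$ by $\mu(\tau)=k-\frac12$, and set
\[
x_i=e^{-p_i\tau},\qquad d=\sum_{i\le k}x_i,\qquad v=\sum_{j>k}(1-x_j)=d-\tfrac12>0.
\]
Finally, let
\begin{gather*}
g_i=\int_0^\infty p_ie^{-p_it}\Pr(D_i(t)\ge k)\,dt,\qquad \ell=\int_0^\infty\Pr(D(t)<k)\,dt,\\
\Phi=\frac1\ell\sum_{i=1}^m g_i(1-g_i),\qquad \Psi=\max_{t>0}\frac{\mu(t)-k}{t},\qquad F=\max\Big\{\frac\Phi2,\Psi\Big\}.
\end{gather*}

\begin{theorem}\label{thm:main}
Let $\rho=\min\{2,\,1+420/\sqrt d\}$. For every distribution, $F\le\rate(\optim)\le\rho F$, and
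\[
\frac{\sum_ip_ig_i}{\rho F}\le\roe(\lru)\le\frac{\sum_ip_ig_i}{F},\qquad
\frac{2Q}{\rho F}\le\roe(\plfu)\le\frac{2Q}{F}.
\]
\end{theorem}

The next two theorems avoid integrals. Define
\[
\Lambda=1+\frac1d\sum_{i\le k}x_i\ln\frac1{x_i},\qquad W=\sum_{i\le k}\frac1{1+p_i\tau},\qquad L=\ln(4W).
\]
Since $\frac12<d\le W\le k$, we have $\ln2<L\le\ln(4k)$.

\begin{theorem}\label{thm:exact}
For every distribution with $d\ge1$,
\[
\Big|\roe(\lru)-\frac{\mu'(\tau)}{\Psi}\Big|=O\Big(\frac L{\sqrt d}\Big),\qquad
\Big|\roe(\plfu)-\frac{2Q}{\Psi}\Big|=O\Big(\frac L{\sqrt d}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:order}
For every distribution,
\[
\Omega(\Lambda)\le\roe(\lru)\le10\Lambda+O\Big(\frac L{\sqrt d}\Big),\qquad
\frac{Q\tau}{2v}\le\roe(\plfu)\le\frac{8Q\tau}{v}.
\]
Moreover, both ratios are $O(\ln(2W/d))$.
\end{theorem}

\noindent{\bf Technical Overview.}
We end a phase at its $k$th distinct page, rather than just before its $(k+1)$st. Phases are then independent, and the rate of clean pages is exactly $\Phi$. A similar argument shows that $\rate(\optim)$ has order $v/\tau$. For the finer bound, we take a schedule of rate $\Psi$ that holds $k$ pages on average. During a window of length $\tau$ it overflows by only $O(\sqrt d)$ pages in mean square, and the overflow can be removed by paying for it once per phase.

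For LRU, the difficulty is that an unusually short phase evicts very popular pages. We control such phases by showing that $\E[(D(t)-k)^+]$ decays at least quadratically as $t$ decreases from $\tau$.

\subsection{Preliminaries}

As in~\cite{FH}, we let page $i$ be requested according to a Poisson process of rate $p_i$, independently of the other pages. The order of the requests has the original law. The number of requests by time $n$ differs from $n$ by $O(\sqrt n)$ in expectation, and each request changes the optimal cost by at most $1$. So $\rate(\optim)$ is also the long-run expected cost per unit time. The optimal cost is at most the number of requests, so almost sure bounds on its growth pass to expectations by uniform integrability.

Multiplying all $p_i$ by one constant only changes the unit of time. It leaves $d,v,W,\Lambda$ and all the ratios above unchanged. We use this to avoid normalizing constants.

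From now on, $D(t)$ is the number of distinct pages requested in $(0,t]$. Let $U(t)$ count the big pages that are not requested in $(0,t]$, and $V(t)$ the small pages that are. These two variables are independent, and
\[
D(t)-k=V(t)-U(t),\qquad \E[U(\tau)]=d,\qquad \E[V(\tau)]=v.
\]
Put $f(t)=\E[(D(t)-k)^+]$. Every schedule pays at least $f(t)$ in expectation in each window of length $t$. Hence
\begin{equation}\label{eq:window}
\rate(\optim)\ge\sup_{t>0}\frac{f(t)}t\ge\Psi.
\end{equation}

A \emph{phase} ends with the request that brings its $k$th distinct page, and the next phase starts at that moment. Phases are independent and identically distributed, with mean length $\ell$. Let $S_n$ be the set of pages of the $n$th phase. Conditioning on the time of the first request to $i$ gives $\Pr(i\notin S_1)=g_i$. Reading the requests backwards shows that the limiting law of LRU's cache is that of $S_1$. This gives the classical formula
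\begin{equation}\label{eq:lru}
\rate(\lru)=\sum_ip_ig_i.
\end{equation}

The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:prob}
(a) $\Pr(D(\tau)<k)\ge\frac13$.\quad (b) $\Pr(D(\tau)>k)=\Omega(\min\{1,v\})$.
\end{lemma}

\begin{lemma}\label{lem:tilt}
For $0<s\le1$, we have $\Pr(D(s\tau)<k)\ge\frac1{1+2s}$ and $f(s\tau)\le3s^2f(\tau)$.
\end{lemma}
\begin{proof}
Write $D=D(\tau)$ and reweight the probability measure by $s^D/\E[s^D]$. The Bernoulli terms of $D$ stay independent, and the odds of the $i$th term become $s(e^{p_i\tau}-1)$. By convexity this is at least $e^{sp_i\tau}-1$, the odds of the $i$th term of $D(s\tau)$. So the reweighted $D$ stochastically dominates $D(s\tau)$.

By Lemma~\ref{lem:prob}(a), $\E[s^D;D<k]\ge s^{k-1}/3$ and $\E[s^D;D\ge k]\le2s^k/3$. This gives the first claim. For the second,
\[
f(s\tau)\le\frac{\E[(D-k)^+s^D]}{\E[s^D]}\le\frac{s^{k+1}f(\tau)}{s^{k-1}/3}.\qedhere
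\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove three estimates of $\rate(\optim)$.

\begin{lemma}\label{lem:two}
$\Phi/2\le\rate(\optim)\le\Phi$.
\end{lemma}
\begin{proof}
By independence, $\E|S_n\setminus S_{n-1}|=\sum_ig_i(1-g_i)=\ell\Phi$. The schedule that holds $S_n$ during phase $n$ pays $|S_n\setminus S_{n-1}|$ for that phase. Conversely, phases $2n-1$ and $2n$ together contain $k+|S_{2n}\setminus S_{2n-1}|$ distinct pages, so every schedule pays at least $|S_{2n}\setminus S_{2n-1}|$ during them. Now apply the strong law of large numbers to the phase lengths, and to $|S_n\setminus S_{n-1}|$ separately for even and odd $n$.
\end{proof}

\begin{lemma}\label{lem:order}
$\frac{v}{4\tau}\le\rate(\optim)\le\frac{4v}\tau$. If $d\ge1$, then also $\Psi\ge\frac d{6\tau}$.
\end{lemma}
\begin{proof}
For the upper bound, cut a phase short, and start a new one, whenever it has lasted for time $\tau$. These truncated phases are again independent and identically distributed. By Lemma~\ref{lem:tilt}, their mean length is
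\[
\tau\int_0^1\Pr(D(s\tau)<k)\,ds\ge\frac{\tau\ln3}2\ge\frac\tau2.
\]
Hold the big pages between truncated phases. If a truncated phase contains $j$ distinct small pages, then at least $j$ big pages are not requested in it. Swap $j$ of these for the small pages at its start, and swap back at its end. The expected cost is at most $2\,\E[V(\tau)]=2v$, so the cost rate is at most $4v/\tau$.

For the lower bound, by~\eqref{eq:window} it suffices to show $f(3\tau)\ge3v/4$. Let $\theta=x_k$, so that $x_i\le\theta\le x_j$ for $i\le k<j$. Then
\[
\E[U(3\tau)]=\sum_{i\le k}x_i^3\le\theta^2d,\qquad
\E[V(3\tau)]=\sum_{j>k}(1-x_j^3)\ge(1+\theta+\theta^2)v.
\]
Using $d=v+\frac12$, we obtain
\begin{align}
f(3\tau)&\ge\mu(3\tau)-k\ge(1+\theta)v-\theta^2/2,\label{eq:a}\\
f(3\tau)&\ge\E[V(3\tau)]\Pr(U(3\tau)=0)\ge(1+\theta+\theta^2)(1-\theta^2d)\,v.\label{eq:b}
\end{align}
There are three cases.
\begin{itemize}
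\item[-] If $d\ge1$, then $v\ge\frac12$ and \eqref{eq:a} gives $f(3\tau)\ge\mu(3\tau)-k\ge v\ge d/2$. This also proves $\Psi\ge d/(6\tau)$.
\item[-] If $d<1$ and $\theta\le\frac56$, then \eqref{eq:b} gives $f(3\tau)\ge(1+\theta-\theta^3-\theta^4)v$. This polynomial is concave on $[0,\frac56]$ and exceeds $\frac34$ at both endpoints.
\item[-] If $\theta>\frac56$, we use $v=d-\frac12\ge\theta-\frac12$. Since $\theta^2/(2\theta-1)$ decreases on $(\frac12,1]$, \eqref{eq:a} gives
$f(3\tau)/v\ge1+\theta-\frac{\theta^2}{2\theta-1}\ge\frac{11}6-\frac{25}{24}>\frac34$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:fine}
$\rate(\optim)\le\Psi+70\sqrt d/\tau$.
\end{lemma}
\begin{proof}
Let $\varphi_i(t)=1-(1+p_it)e^{-p_it}$. The sum $\sum_i\varphi_i(t)=\mu(t)-t\mu'(t)$ increases from $0$ to $m$, so it equals $k$ at a unique point $t^*$. Differentiating $(\mu(t)-k)/t$ shows that
\begin{equation}\label{eq:tstar}
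\Psi=\frac{\mu(t^*)-k}{t^*}=\mu'(t^*).
\end{equation}
Also $t^*>\tau$, because $\mu(t^*)>k$.

\smallskip\noindent\emph{A schedule of variable size.}
Extend the request processes to the whole real line. Following VMIN~\cite{PF}, hold each page at its request times, and between any two consecutive requests to it that are at most $t^*$ apart. Let $C(s)$ be the set of pages held at time $s$. Page $i$ is held on closed intervals, possibly single points, separated by gaps longer than $t^*$. The left endpoints occur at rate $p_ie^{-p_it^*}$, and so do the right endpoints. Thus the schedule loads pages at rate $\mu'(t^*)=\Psi$.

The distance between the two requests to $i$ that surround time $0$ is a sum of two independent exponential variables of rate $p_i$. Hence $\Pr(i\in C(0))=\varphi_i(t^*)$, and $\E|C(0)|=k$. It follows that
\[
{\rm Var}\,|C(0)|\le2y,\qquad\text{where}\quad y=\sum_{i\le k}(1-\varphi_i(t^*))=\sum_{j>k}\varphi_j(t^*).
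\]
If $t^*\ge2\tau$, the inequality $(1+z)e^{-z}\le2e^{-z/2}$ bounds the first sum by $2d$. Otherwise, the second sum is at most $\sum_{j>k}(1-x_j^2)\le2v$. In both cases ${\rm Var}\,|C(0)|\le4d$.

\smallskip\noindent\emph{The overflow in a window.}
Let $\Delta=\max_{0\le s\le\tau}(|C(s)|-k)^+$. For $0\le s\le\tau$, let $A_i(s)$ count the left endpoints of page $i$ in $(0,s]$, and $B_i(s)$ its right endpoints in $[0,s)$. Since $t^*>\tau$, each of these functions jumps at most once. Since $\E[A_i(s)]=\E[B_i(s)]$,
\[
|C(s)|-k=(|C(0)|-k)+\sum_i\big(A_i(s)-\E[A_i(s)]\big)-\sum_i\big(B_i(s)-\E[B_i(s)]\big).
\]
The processes $A_i$ are independent. With independent random signs $\varepsilon_i$, the symmetrization inequality~\cite[Lemma 6.3]{LT} gives
\[
\Big\|\sup_s\Big|\sum_i\big(A_i(s)-\E[A_i(s)]\big)\Big|\Big\|_2\le2\,\Big\|\sup_s\Big|\sum_i\varepsilon_iA_i(s)\Big|\Big\|_2.
\]
Given the jump times, $\sum_i\varepsilon_iA_i(s)$ follows a simple random walk with $\sum_iA_i(\tau)$ steps. The mean number of steps is $\tau\Psi$, which is at most $4d$ by~\eqref{eq:window} and Lemma~\ref{lem:order}. By Doob's $L^2$ inequality, the right side is at most $4\sqrt{\tau\Psi}\le8\sqrt d$. The same bound holds for the $B_i$. Therefore $\|\Delta\|_2\le(2+8+8)\sqrt d=18\sqrt d$.

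\smallskip\noindent\emph{Removing the overflow.}
Start a phase at time $0$. The phases cut $(0,\tau]$ into $K$ pieces, each containing at most $k$ distinct pages. If $K>n$, then each of the first $n$ phases has length at most $\tau$. Lemma~\ref{lem:prob}(a) gives $\Pr(K>n)\le(2/3)^n$, and so
\[
\E[K^2]\le\sum_{n\ge0}(2n+1)(2/3)^n=15.
\]
Fix a piece $I$. A page not requested in $I$ is held either throughout $I$ or nowhere in $I$. Let $R$ be the set of such pages that are held, and drop $\min\{|R|,\Delta\}$ of them for the duration of $I$. At most $k$ pages remain at each time in $I$, since either $\Delta$ pages were dropped or only pages requested in $I$ are left. Each drop adds at most one load, and all requests are still served.

Do this in every window $(n\tau,(n+1)\tau]$. The result is a schedule for a cache of size $k$. By stationarity and the Cauchy--Schwarz inequality, the expected extra cost per window is at most $\E[K\Delta]\le18\sqrt{15d}\le70\sqrt d$.
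\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. By~\eqref{eq:window} and Lemma~\ref{lem:two}, $F\le\rate(\optim)\le2F$. If $d<1$, then $\rho=2$. If $d\ge1$, Lemmas~\ref{lem:order} and~\ref{lem:fine} give
\begin{equation}\label{eq:psi}
\Psi\le\rate(\optim)\le(1+420/\sqrt d)\,\Psi.
\end{equation}
The bounds on the ratios follow from~\eqref{eq:lru} and $\rate(\plfu)=2Q$.\qed

\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:order}}

We start with three simple estimates. Jensen's inequality with weights $x_i/d$, followed by $e^{-z/2}\le2/(1+z)$, gives
\begin{equation}\label{eq:jensen}
p_k\tau\le\Lambda-1\le2\ln\Big(\frac1d\sum_{i\le k}e^{-p_i\tau/2}\Big)\le2\ln\frac{2W}d\le2L.
\end{equation}
Next, $ze^{-z}\le1-e^{-z}$ gives
\begin{equation}\label{eq:deriv}
\sum_{j>k}p_jx_j\le\frac v\tau,\qquad\text{and hence}\qquad\frac{d(\Lambda-1)}\tau\le\mu'(\tau)\le\frac{d\Lambda}\tau.
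\end{equation}
Finally, $f(\tau)\le\E[V(\tau)]=v$. Since $\mu(\tau)<k$ and ${\rm Var}\,D(\tau)\le d+v\le2d$, we also have $f(\tau)\le\frac12\E|D(\tau)-\mu(\tau)|\le\sqrt{d/2}$. Using the first bound if $d<1$ and the second otherwise,
\begin{equation}\label{eq:f}
f(\tau)\le\sqrt2\,v/\sqrt d.
\end{equation}

Put $n_i(t)=p_ie^{-p_it}\Pr(D_i(t)\ge k)$. By~\eqref{eq:lru}, $\rate(\lru)=M_1+M_2$, where
\[
M_1=\sum_ip_i\int_0^\tau n_i(t)\,dt,\qquad M_2=\sum_ip_i\int_\tau^\infty n_i(t)\,dt.
\]
The variable $(D(t)-k)^+$ counts the pages that are first requested by time $t$ and after at least $k$ other pages. Hence $\sum_in_i(t)=f'(t)$.

\begin{lemma}\label{lem:lru}
$M_1=O\big(\frac{Lv}{\tau\sqrt d}\big)$ and $0\le\mu'(\tau)-M_2=O\big(\frac{L\sqrt d}{\tau}\big)$.
\end{lemma}
\begin{proof}
For $0<t\le\tau$, let $\lambda(t)=\frac2t\ln\frac{4W\tau}t$, and call page $i$ \emph{hot at $t$} if $p_i>\lambda(t)$. By~\eqref{eq:jensen}, $\lambda(t)\ge2L/\tau\ge p_k$, so hot pages are big.

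For a hot page put $z=p_it$. Then $e^{-z/2}\le\frac t{4W\tau}\le\frac12$ and $1+z\ge\frac t\tau(1+p_i\tau)$. Since $z^2(1+z)e^{-z/2}\le16e^{-2}+216e^{-3}<16$, we get
\[
z^2e^{-z}\le\frac{16e^{-z/2}}{1+z}\le\frac4{W(1+p_i\tau)}.
\]
Summing over the hot pages,
\begin{equation}\label{eq:hot}
\sum_{i\text{ hot at }t}p_i^2e^{-p_it}\le\frac4{t^2}.
\end{equation}
A hot page is requested by time $t$ with probability at least $\frac34$, so
\[
\Pr(D_i(t)\ge k)\le\tfrac43\Pr(D(t)>k)\le\tfrac43f(t).
\]
By~\eqref{eq:hot} and Lemma~\ref{lem:tilt}, the hot pages contribute to $M_1$ at most
\[
\int_0^\tau\frac4{t^2}\cdot\frac43\cdot\frac{3t^2}{\tau^2}f(\tau)\,dt=\frac{16f(\tau)}\tau.
\]
The other pages contribute at most $\int_0^\tau\lambda(t)f'(t)\,dt$. We integrate by parts. By Lemma~\ref{lem:tilt}, the boundary term at $0$ vanishes and the result is at most
\[
\frac{2Lf(\tau)}\tau+\int_0^\tau\frac2{t^2}\Big(1+L+\ln\frac\tau t\Big)\frac{3t^2}{\tau^2}f(\tau)\,dt=\frac{(8L+12)f(\tau)}\tau.
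\]
With~\eqref{eq:f}, this proves the first claim.

For the second, let $X_i$ be the time of the first request to $i$. Then
\[
\mu'(\tau)-M_2=\sum_ip_i\Pr(X_i>\tau,\ i\in S_1)\ge0.
\]
The probabilities in this sum add up to $\E[(k-D(\tau))^+]=f(\tau)+\frac12=O(\sqrt d)$. So the pages that are not hot at $\tau$ contribute $O(L\sqrt d/\tau)$. By~\eqref{eq:hot}, the hot pages contribute at most $4/(\tau^2\lambda(\tau))=2/(L\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Lemma~\ref{lem:lru} gives $|\rate(\lru)-\mu'(\tau)|=O(L\sqrt d/\tau)$, and Lemma~\ref{lem:order} gives $\Psi\ge d/(6\tau)$. Thus $\rate(\lru)/\Psi$ is within $O(L/\sqrt d)$ of $\mu'(\tau)/\Psi$. By~\eqref{eq:compare}, \eqref{eq:jensen} and~\eqref{eq:deriv}, it follows that $Q/\Psi\le\rate(\lru)/\Psi=O(L)$. So, by~\eqref{eq:psi}, replacing the denominator $\Psi$ by $\rate(\optim)$ changes either quotient by $O(L/\sqrt d)$.
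\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The two-sided bound for PLFU follows from Lemma~\ref{lem:order}.

For the upper bound on LRU, we estimate $M_2$. The small pages contribute at most $v/\tau$, by~\eqref{eq:deriv}. If $i$ is big, then $D_i(t)\ge k$ implies $V(t)\ge1$. As $\E[V(t)]$ is concave and vanishes at $0$, for $t\ge\tau$ we get $\Pr(D_i(t)\ge k)\le\min\{1,v\}\,t/\tau$. So the big pages contribute at most
\[
\min\{1,v\}\sum_{i\le k}\int_\tau^\infty p_i^2e^{-p_it}\,\frac t\tau\,dt=\min\{1,v\}\frac{d\Lambda}\tau\le\frac{3v\Lambda}{2\tau}.
\]
Adding $M_1$ and dividing by $\rate(\optim)\ge v/(4\tau)$ gives $\roe(\lru)\le4+6\Lambda+O(L/\sqrt d)$, which suffices as $\Lambda\ge1$.

For the lower bound, note that $D_i(t)\ge D(\tau)-1$ for $t\ge\tau$. By Lemma~\ref{lem:prob}(b), \eqref{eq:deriv} and $\min\{1,v\}\,d\ge v/2$,
\[
M_2\ge\mu'(\tau)\Pr(D(\tau)>k)=\Omega\big(v(\Lambda-1)/\tau\big).
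\]
Divide by $\rate(\optim)\le4v/\tau$ and use $\roe(\lru)\ge1$.

The last claim follows from~\eqref{eq:compare}, \eqref{eq:jensen} and $L=\ln(2W/d)+\ln(2d)$.
\end{proof}

\section{The power-law case}\label{sec:power}

\begin{theorem}\label{thm:power}
Let $p_i\propto i^{-\alpha}$ for $1\le i\le m$, where $\alpha>0$.
\begin{itemize}
\item[(a)] For all $\alpha$ and all $m>k\ge1$, both $\roe(\lru)$ and $\roe(\plfu)$ are
\[
\Theta\Big(\ln\Big(2+\frac k{(1+\alpha)(m-k)}\Big)\Big).
\]
\item[(b)] If $\alpha$ is fixed, $m\ge2k$ and $k\to\infty$, the errors in Theorem~\ref{thm:exact} are $O_\alpha(\ln k/\sqrt k)$.
\item[(c)] Let $\alpha$ be fixed, $k\to\infty$ and $m/k\to\infty$. If $\alpha>1$, then
\[
\roe(\lru)\to\Big(\frac\alpha{\alpha-1}\Big)^{\alpha-1}\qquad\text{and}\qquad\roe(\plfu)\to\frac2{\Gamma(2-\frac1\alpha)^\alpha}.
\]
If $\alpha\le1$, the limits are $1$ and $2$, respectively.
\end{itemize}
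\end{theorem}

We first bound $d$ from below, in a form that also covers the multi-core case. We use that for $0\le n\le\frac k{2(1+\alpha)}$,
\begin{equation}\label{eq:flat}
\Big(\frac{k+n}{k-n}\Big)^\alpha\le\Big(1+\frac{4n}k\Big)^\alpha\le e^2.
\end{equation}

\begin{lemma}\label{lem:d}
If $p_i/p_j\le(j/i)^\alpha$ for all $i\le j$, then $d\ge\frac1{32}\min\{m-k,\frac k{1+\alpha}\}$.
\end{lemma}
\begin{proof}
Call the minimum $r$. If $r<2$, use $d>\frac12$. Otherwise let $n=\lfloor r/2\rfloor\ge r/4$. If $p_{k-n+1}\tau\le1$, the last $n$ big pages give $d\ge n/e$. If not, \eqref{eq:flat} gives $p_{k+n}\tau\ge e^{-2}$. The first $n$ small pages then give $d>v\ge n(1-\exp(-e^{-2}))\ge n/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
(a) Put $N=\frac k{(1+\alpha)(m-k)}$. At most $e\,d$ big pages have $p_i\tau\le1$. The remaining big pages, if any, are $1,\dots,i_0$ for some $i_0\le k$. They contribute to $W$ at most
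\[
\sum_{i\le i_0}\frac{p_{i_0}}{p_i}=\sum_{i\le i_0}\Big(\frac i{i_0}\Big)^\alpha\le1+\frac k{1+\alpha}.
\]
Lemma~\ref{lem:d} now gives $W/d=O(1+N)$, and Theorem~\ref{thm:order} gives the upper bound.

Both ratios are at least $1$, so for the lower bound we may assume $N\ge12$. Let $n=\lfloor\frac k{2(1+\alpha)}\rfloor$. Then $n\ge N(m-k)/4\ge m-k$. By~\eqref{eq:flat}, the last $n$ big pages have $p_i\le e^2p_m$. Hence
\[
n\exp(-e^2p_m\tau)\le d=v+\tfrac12\le\tfrac32(m-k),
\]
and so $p_m\tau\ge e^{-2}\ln(N/6)$. Also $Q\ge(m-k)p_m\ge vp_m$. By~\eqref{eq:compare} and Theorem~\ref{thm:order}, $2\,\roe(\lru)\ge\roe(\plfu)\ge p_m\tau/2$.

(b) By Lemma~\ref{lem:d}, $d\ge k/(32(1+\alpha))$. Also $L\le\ln(4k)$.

(c) By (b), it suffices to find the limits of $\mu'(\tau)/\Psi$ and $2Q/\Psi$. Rescale so that $p_i=(k/i)^\alpha$.

When $\alpha>1$, put $G=\Gamma(1-\frac1\alpha)$. Comparing sums with integrals gives, for each $t>0$,
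\begin{equation}\label{eq:limit}
\frac Qk\to\frac1{\alpha-1},\qquad\frac{\mu(t)}k\to\int_0^\infty(1-e^{-ty^{-\alpha}})\,dy=Gt^{1/\alpha}.
\end{equation}
The functions $\mu/k$ are concave and their limit is smooth. So they converge locally uniformly on $(0,\infty)$, and so do their derivatives. The equations $\mu(\tau)=k-\frac12$ and $\mu(t^*)-t^*\mu'(t^*)=k$ have increasing left sides, and therefore
\[
\tau\to G^{-\alpha},\qquad t^*\to\big((1-\tfrac1\alpha)G\big)^{-\alpha}=\Gamma(2-\tfrac1\alpha)^{-\alpha}.
\]
By~\eqref{eq:tstar}, $\mu'(\tau)/\Psi=\mu'(\tau)/\mu'(t^*)$. This has the same limit as $(t^*/\tau)^{1-1/\alpha}$, namely $(\frac\alpha{\alpha-1})^{\alpha-1}$. Moreover $t^*\Psi/k=\mu(t^*)/k-1\to\frac1{\alpha-1}$, so $Q/\Psi$ has the same limit as $t^*$.

When $\alpha\le1$, we have $Q/k\to\infty$. For fixed $\varepsilon>0$, the small pages with $p_j>\varepsilon$ have total rate $O_{\alpha,\varepsilon}(k)=o(Q)$. Hence $\Psi\ge\mu(1)-k\ge(1-o(1))Q$. Next let
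\[
H=\sum_{i\le k}\min\Big\{\frac ki,\frac1\tau\Big\}\le k\Big(1+\ln^+\frac1\tau\Big).
\]
From $k/2\le\mu(\tau)\le\tau(Q+H)$ we get $1/\tau=O(Q/k)$, and so $H=o(Q)$. Thus $\Psi\le\mu'(\tau)\le Q+H=(1+o(1))Q$. The two limits are therefore $1$ and $2$.
\end{proof}

\section{The multi-core power-law case}\label{sec:multi}

The multi-core power-law of~\cite{MMRS}, with exponent $\alpha>0$ and $\kappa\ge1$ cores, is
\[
p_i\propto1-(1-q_i)^\kappa,\qquad\text{where}\quad q_i=\frac{i^{-\alpha}}Z,\quad Z=\sum_{j=1}^mj^{-\alpha}.
\]
The argument in~\cite{MMRS} reduces this case to the power-law by using $\kappa q_i\le1$ for $i\ge3k/8$. Parts (a) and (b) below place no condition on $\kappa$.

\begin{theorem}\label{thm:multi}
Consider a multi-core power-law with $m>k\ge1$.
\begin{itemize}
\item[(a)] Both $\roe(\lru)$ and $\roe(\plfu)$ are
\[
O\Big(\ln\Big(2+\min\Big\{k,\ \alpha+\frac k{m-k}\Big\}\Big)\Big).
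\]
For every $\alpha$, $k$ and $m$, there is an integer $\kappa$ for which $\roe(\lru)$ has this order.
\item[(b)] Theorem~\ref{thm:power}(b) holds uniformly in $\kappa$.
\item[(c)] If $\alpha>1$ is fixed, $k\to\infty$, $m/k\to\infty$ and $\kappa=o(k^\alpha)$, the limits of Theorem~\ref{thm:power}(c) hold.
\end{itemize}
\end{theorem}
\begin{proof}
The function $1-(1-q)^\kappa$ is increasing and concave on $[0,1]$, and vanishes at $0$. Hence $p_i/p_j\le q_i/q_j=(j/i)^\alpha$ for $i\le j$, and Lemma~\ref{lem:d} applies. This gives (b). Together with $W\le k$, $d>\frac12$ and Theorem~\ref{thm:order}, it also gives the upper bound in (a).

For the lower bound in (a), take $\kappa=\lceil1/q_{k+1}\rceil$ and rescale so that $p_i=1-(1-q_i)^\kappa$. Every big page has $\frac12\le p_i\le1$. Therefore
\[
\Lambda\ge1+\tau/2\qquad\text{and}\qquad ke^{-\tau}\le d.
\]
Since $d\le\frac32(m-k)$, we get $\frac k{m-k}\le\frac32e^\tau$. If $\alpha\ge2$, then $p_j\le\kappa q_j\le2(\frac{k+1}j)^\alpha$ gives
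\[
Q\le2+\frac{2(k+1)}{\alpha-1}\le\frac{10k}{\min\{k,\alpha\}}.
\]
Since $d\le\frac12+\tau Q$, we get $\min\{k,\alpha\}\le10(1+\tau)e^\tau$. This also holds trivially if $\alpha<2$. So the logarithm in (a) is $O(1+\tau)=O(\Lambda)$, and Theorem~\ref{thm:order} applies.

For (c), rescale so that $p_i=\frac{Zk^\alpha}\kappa\big(1-(1-q_i)^\kappa\big)$. The inequalities $\frac{\kappa q}{1+\kappa q}\le1-(1-q)^\kappa\le\kappa q$, also used in~\cite{MMRS}, and $Z\ge1$ give
\[
\frac{(k/i)^\alpha}{1+\kappa i^{-\alpha}}\le p_i\le(k/i)^\alpha.
\]
For fixed $\varepsilon>0$, we have $\kappa i^{-\alpha}\to0$ uniformly over $i\ge\varepsilon k$. The pages $i<\varepsilon k$ contribute at most $\varepsilon$ to $\mu(t)/k$. So~\eqref{eq:limit} still holds, and the rest of the proof of Theorem~\ref{thm:power}(c) is unchanged.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For independent requests, we have determined the ratios of LRU and PLFU within a factor of $2$ for every distribution, and within $1+o(1)$ whenever $d\to\infty$. We end with a lower bound and some open questions.

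\paragraph{The error term for LRU is needed.}
Fix an integer $r\ge1$ and let $n\to\infty$. Take $n$ heavy pages of rate $\ln(2n)$ and $2r$ light pages of rate $\ln2$, and let $k=n+r$. Then $\tau=1$, $v=r/2$, $d=(r+1)/2$ and $L\sim\ln n$. Also $\Lambda\le2+\ln(2n)/r$, and $\mu'(\tau)/\Psi\le6\Lambda$ by~\eqref{eq:deriv} and Lemma~\ref{lem:order}.

Let $t_0=1-(\ln 2n)^{-1/2}$, and let $B$ be the number of light pages requested by time $t_0$. The number of heavy pages not requested by then is binomial, with mean $\frac12\exp(\sqrt{\ln 2n})\to\infty$. So $D(t_0)\le k$ with probability $1-o(1)$. In that case $S_1$ contains at least $B$ light pages, and so omits at least $B-r$ heavy pages.

The law of $B$ tends to ${\rm Bin}(2r,\frac12)$, under which $\E[(B-r)^+]=\Theta(\sqrt r)$. By~\eqref{eq:lru}, $\rate(\lru)=\Omega(\sqrt r\ln n)$ for large $n$, while $\rate(\optim)\le2r$ by Lemma~\ref{lem:order}. Thus, for large $n$, $\roe(\lru)=\Omega(L/\sqrt d)$, whereas $\Lambda$ and $\mu'(\tau)/\Psi$ are $O(L/d)$. As $r$ is arbitrary, the order of the error term for LRU in Theorems~\ref{thm:exact} and~\ref{thm:order} is attained.

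\paragraph{Future directions.}
When $d$ is bounded, Theorem~\ref{thm:main} leaves a gap of up to $2$, and we do not know an explicit formula that closes it. It would also be interesting to extend Lemma~\ref{lem:fine} to weighted pages, and to find analogous formulas for Markov requests.

\appendix

\section{Missing proofs in Section~\ref{sec:theory}}\label{app}

We use a theorem of Jogdeo and Samuels~\cite{JS}: if a finite sum of independent Bernoulli variables has an integer mean, then that mean is also a median. We also use the standard fact that such a sum has a log-concave mass function, and hence a log-concave distribution function on the integers.

\begin{lemma}\label{lem:bern}
Let $Y$ be a finite sum of independent Bernoulli variables, $j$ an integer, and $0<\gamma\le\frac12$. If $\E[Y]\le j-\gamma$, then $\Pr(Y<j)\ge\frac\gamma{1+\gamma}$. If $\E[Y]\ge j+\gamma$, then $\Pr(Y>j)\ge\frac\gamma{1+\gamma}$.
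\end{lemma}
\begin{proof}
The second claim follows from the first by complementing every variable. For the first, let $a=\Pr(Y\le j-1)>0$ and $b=\Pr(Y\le j)$. Adding independent Bernoulli variables to raise the mean to $j$ shows that $b\ge\frac12$. If $a=b$, we are done. Otherwise, log-concavity gives $\Pr(Y\le j-1-i)\le a(a/b)^i$ for $i\ge0$. Summing over $i$,
\[
\frac a{1-a/b}\ge\E[(j-Y)^+]=j-\E[Y]+\E[(Y-j)^+]\ge\gamma+1-b.
\]
Hence $\frac1a\le\frac1b+\frac1{1+\gamma-b}$. The right side is convex in $b\in[\frac12,1]$, and it is at most $1+\frac1\gamma$ at both endpoints.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
Part (a) is Lemma~\ref{lem:bern} with $j=k$ and $\gamma=\frac12$.

For (b), put
\[
w_i=\min\{p_i\tau,\ p_{k+1}\tau,\ 1\},\qquad w=\sum_{j>k}w_j,\qquad\delta=\min\Big\{1,\frac1{20w}\Big\}.
\]
Then $w\ge v$ and $w\ge w_{k+1}$. Split the requests to page $i$ in $(0,\tau]$ into two independent Poisson groups, with means $p_i\tau-\delta w_i$ and $\delta w_i$. Let $D'$ be the number of pages whose first group is nonempty. Since $e^z-1\le2z$ on $[0,1]$,
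\[
\mu(\tau)-\E[D']=\sum_ix_i(e^{\delta w_i}-1)\le2\delta(w_{k+1}d+w)\le2\delta\Big(v+\frac{w_{k+1}}2+w\Big)\le5\delta w\le\frac14.
\]
So $\E[D']\ge(k-1)+\frac14$, and Lemma~\ref{lem:bern} gives $\Pr(D'\ge k)\ge\frac15$.

If $D'>k$, then $D(\tau)>k$. If $D'=k$, the values $w_i$ of the other $m-k$ pages add up to at least $w$, because $w_i$ is nonincreasing in $i$. One of these pages then has a nonempty second group with probability at least $1-e^{-\delta w}$. Therefore
\[
\Pr(D(\tau)>k)\ge\tfrac15\big(1-e^{-\min\{v,\,1/20\}}\big)=\Omega(\min\{1,v\}).\qedhere
\]
\end{proof}

\end{document}
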